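# The Price of a False Alarm in the Piecewise-stationary Multi-Armed Bandit Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu, Lee, and Shroff bounded the regret of a restarted bandit policy in terms of the false alarms and the delay of its change detector. We determine how far a bound of this kind can be improved by any use of the alarms. With $K$ arms, $\gamma$ breakpoints, gaps of at least $\Delta$ and a long horizon $T$, there is a critical number of alarms $N^*=\Delta\sqrt{8(K-1)\gamma T}$. For a detector that is never late and raises $N$ alarms, $K\gamma\le N\le N^*$, the minimax regret has order $\frac{N}{4\Delta}(1+\log\frac{N^*}{N})$. Beyond $N^*$ it has the same order as with no detector. For small gaps, many breakpoints and mostly false alarms, the formula is asymptotically exact when $N=o(N^*)$, and with two arms it is exact through the transition. We also find the cost of delayed and missed alarms up to universal constants.

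## 1 Introduction

In the multi-armed bandit problem, a decision maker plays one of $K$ arms in each of $T$ time slots and sees only the reward of that arm. When the reward distributions are fixed, the optimal regret is logarithmic in $T$ (Lai and Robbins 1985). When they may change at $\gamma$ unknown breakpoints, an abandoned arm can become the best one unnoticed, and guarding against this costs $\Omega(\sqrt T)$ (Garivier and Moulines 2008). A warning of the change can remove this cost. For example, a radio may be told by a separate sensor that the load on a channel has shifted. Such warnings can be false, late or absent, and we ask what they are worth.

Existing policies fall into two groups. First, *passively adaptive* policies forget old data on a fixed schedule. Examples are Exp3.S (Auer et al. 2002) and sliding-window UCB (Garivier and Moulines 2008). They make no use of alarms.

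Second, *actively adaptive* policies restart when a change detector raises an alarm. Liu, Lee, and Shroff (2018) treated the detector as a black box with $F$ expected false alarms per arm and mean delay $D$. For fixed $K$ and fixed gaps, their Theorem 1 and Corollary 1 bound the regret of the resulting policy, CD-UCB, by
$$O\big((\gamma+F)\log T+\gamma D\big).\tag{1}$$
Their Remark 1 concludes that an oracle with $F=O(\gamma)$ and $D=O(\log T)$ yields regret $O(\gamma\log T)$, as Yu and Mannor (2009) obtained from side observations. Later work reached $O(\sqrt{K\gamma T\log T})$ with detectors fed by bandit samples, under detectability conditions (Cao et al. 2019; Besson et al. 2022) and without them (Auer, Gajane, and Ortner 2019). The modular analyses of Huang et al. (2025) and Gerogiannis et al. (2026) cover many detectors and base policies.

The known lower bounds concern two extremes. Some fix the breakpoints in advance (Seznec et al. 2020; Huang et al. 2025), which amounts to a perfect detector. Others hide a change completely (Garivier and Moulines 2008; Wei, Hong, and Lu 2016; Zhang 2026), which amounts to no detector. We know of none that depends on the quality of the detector. In particular, it has been unclear whether a false alarm is inherently costly or is made costly by restarting. Our main contributions are the following.

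1. We prove a lower bound on the cost of false alarms for every policy, even when each change is reported at once. It implies that the sufficient condition of Liu, Lee, and Shroff for $O(\gamma\log T)$ regret is also necessary.
2. We construct a policy, Credit-CUSUM, that answers an alarm with a limited exploration credit. With our lower bounds, it gives the minimax regret up to universal constants in terms of the alarms, the delay and the misses.
3. We identify the leading constant for small gaps. The marginal price of an alarm is $\frac1{4\Delta}\log\frac{N^*}{N}$, which falls to zero at $N^*$. At that point every restart policy loses a factor of order $\log T$.

Section 2 gives the model and Section 3 describes the trade-off behind the formula. Section 4 presents the policy and Section 5 the results. The proofs are in the appendices.

## 2 Problem Formulation

### 2.1 Basic Setting

There are $K\ge2$ arms. The rewards $X_t(i)\in[0,1]$ are independent, with means $\mu_t(i)$ fixed in advance. Let $i_t^*$ be the best arm in slot $t$, with ties broken by the smallest index. A policy $\pi$ that plays $I_1,\dots,I_T$ has regret
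$$R_\pi(T)=\mathbb E\sum_{t=1}^T\big(\mu_t(i_t^*)-\mu_t(I_t)\big).$$
Logarithms are natural. The symbols $c,C,T_0$ denote positive universal constants, which may differ between occurrences.

### 2.2 Piecewise-stationary Environment with Alarms

Arm $i$ *changes* at $t$ if $\mu_t(i)\ne\mu_{t-1}(i)$, and $t$ is then a *breakpoint*. The breakpoints cut the horizon into *segments*.

**Assumption 1** *(Breakpoints and Gaps).* There are at most $\gamma\ge1$ breakpoints. Every gap $\mu_t(i_t^*)-\mu_t(i)$ is zero or at least $\Delta$, where $0<\Delta\le1/4$.

An *alarm* is a pair $(i,t)$, shown to the policy just before it chooses $I_t$. An *instance* consists of the reward distributions and a set of alarms. Fix an integer delay $D\ge0$. A change of arm $i$ at $t\le T-D$ is *missed* if arm $i$ has no alarm in $[t,t+D]$.

**Assumption 2** *(Detector Quality).* There are at most $N$ alarms over all arms, and at most $m$ changes are missed.

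The setting of (1) corresponds to $N=K(\gamma+F)$ and $m=0$. There are at most $K\gamma$ changes, so a detector that raises many more alarms than this raises mostly false ones.

Let $R^*=\inf_\pi\sup R_\pi(T)$, where the supremum is over the instances that satisfy Assumptions 1 and 2. The policy may be randomized and may know all the parameters.

**Assumption 3** *(Parameter Range).* $K\gamma\le N$ and $K\gamma\le\Delta^2T^{0.9}$.

The second condition makes an average segment long enough for its best arm to be identified. For asymptotic statements, we call a sequence of parameters *regular* if it satisfies Assumption 3 and
$$\gamma\to\infty,\qquad \Delta\to0,\qquad N/(K\gamma)\to\infty .$$
The number of arms may vary along the sequence.

## 3 Credit based Framework

The following calculation motivates the policy and the formula. It is not used in the proofs.

Suppose that the arm believed to be best has mean $q$. Give every other arm an account, and add $X-q$ to it whenever the arm yields reward $X$. Play the arm only while its account is nonnegative. For an inferior arm, each unit deposited costs about one unit of regret, whatever its gap. An arm whose mean has risen to $q+g$ exhausts a deposit $y$ with probability at most $e^{-8gy}$.

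Now deposit $\rho$ in every slot and $x$ at every alarm. After a reported change, the expected regret from leaving the risen arm idle is at most
$$\sum_{a\ge1} g\,e^{-8g(x+\rho a)}\le \frac{e^{-8gx}}{8\rho}.$$
This is largest at $g=\Delta$, which suggests a total regret of
$$(K-1)\rho T+xN+\frac{\gamma}{8\rho}e^{-8\Delta x}.$$
Its minimum over $\rho>0$ and $x\ge0$ is $\Phi=f(N,N^*)$, where $u\wedge v=\min(u,v)$ and
$$f(u,v)=\frac{u\wedge v}{4\Delta}\Big(1+\log\frac{v}{u\wedge v}\Big),\qquad N^*=\Delta\sqrt{8(K-1)\gamma T}.\tag{2}$$
The function $f$ is nondecreasing in each argument, and $f(\theta u,\theta v)=\theta f(u,v)$ for $\theta>0$. For $N\ge N^*$ we have $\Phi=\sqrt{(K-1)\gamma T/2}$.

## 4 Credit-CUSUM Policy

The policy has parameters $\eta\in(0,1/10]$, $\rho>0$ and $x\in[0,h]$, where
$$\delta=\eta\Delta,\qquad h=\frac{\log T}{\delta},\qquad M=\Big\lceil\frac{400K\log T}{\delta^2}\Big\rceil .$$
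It runs the following epoch repeatedly until the horizon.

**Algorithm 1** (one epoch of Credit-CUSUM)

*Calibration.* Run a fresh copy of Exp3.S for $M$ slots, tuned as in Lemma 2, and ignore the alarms. Let $q$ be the average reward minus $2\delta$. Let the *leader* $j$ be the arm played in a uniformly random one of these slots. Set $W_i=h$ and $G_i=0$ for all $i$.

*Monitoring.* In each slot:

1. For each $i\ne j$, set $W_i\leftarrow\min(h,W_i+\rho)$. If this arm has an alarm, then also set $W_i\leftarrow\max(W_i,x)$.
2. Call arm $i$ *active* if $W_i\ge0$. Play the next active arm $i$ in cyclic order and observe its reward $X$.
3. Set $W_i\leftarrow\min(h,W_i+X-q)$ and $G_i\leftarrow\max(0,G_i+X-q-4\delta)$.
4. End the epoch if $W_j<0$ or $G_i\ge h$.

The pair $(h-W_i,G_i)$ is a two-sided CUSUM statistic (Page 1954), kept for each arm as in Liu, Lee, and Shroff. An external alarm only reopens an arm for a limited test, and a restart requires evidence from the rewards. Suspending observations while a CUSUM statistic recovers at a constant rate is the idea of Banerjee and Veeravalli (2013). Playing an arm until a loss budget runs out appears in Jia et al. (2023).

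## 5 Performance Analysis

We first bound the cost of each kind of detector error from below. We then bound the regret of Credit-CUSUM and combine the results.

**Theorem 1** *(False Alarms).* Under Assumption 3, $R^*\ge c\,\Phi$ for $T\ge T_0$. Along a regular sequence,
$$R^*\ge(1-o(1))\,f\big(N,N^*/\sqrt2\big),$$
and $R^*\ge(1-o(1))\Phi$ if $K=2$. These bounds hold even for $D=m=0$.

In the hard instances, false alarms arrive at geometric intervals, and a true alarm is followed by a long silence. A policy must therefore pay both when it hears an alarm and while it hears none.

**Remark 1.** These instances have Bernoulli rewards, and every change has size at least $\Delta$. The breakpoints can be kept $L$ slots apart for any $L=o(\Delta^{-1}\sqrt{KT/\gamma})$. So the bound persists under the three assumptions of Liu, Lee, and Shroff, with detectability parameter $\epsilon\le\Delta/3$ and such a spacing.

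**Proposition 1** *(Delays and Misses).* Under Assumption 3,
$$R^*\ge c\min\{\sqrt{K\gamma T},\ \gamma D+\sqrt{KmT}\}.$$

**Theorem 2** *(Credit-CUSUM).* Under Assumptions 1 and 2, if $M\le T$, Credit-CUSUM has regret at most
$$\frac{(K-1)\rho T+(x+1)N}{1-5\eta}+\frac{\gamma}{8\rho}e^{-8(1-\eta)\Delta x}+2\gamma D+\frac{3(m\wedge\gamma)}{\rho}+\frac{CK\gamma\log T}{\eta^2\Delta}.$$

**Remark 2.** With $m=0$, the proof also covers alarms generated online from past observations. It suffices that $N$ bounds their expected number and that $D$ bounds the expected time from each change to the next alarm on that arm. These are guarantees of the type used in (1).

**Theorem 3** *(Minimax Regret).*

(a) Under Assumption 3, for $T\ge T_0$,
$$c\ \le\ \frac{R^*}{\min\{\sqrt{K\gamma T},\ \Phi+\gamma D+\sqrt{KmT}\}}\ \le\ C .$$

(b) Consider a regular sequence with $m=0$, $\gamma D=o(\Phi)$ and $N=o(\sqrt{K\gamma T})$. If $K=2$ or $N=o(N^*)$, then
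$$R^*=(1+o(1))\,\Phi .$$
Without either condition, $(1/\sqrt2-o(1))\Phi\le R^*\le(1+o(1))\Phi$.

Since $\Delta\to0$, the range of $N$ in (b) contains every fixed multiple of $N^*$.

**Corollary 1.** Fix $K$ and $\Delta$, let $m=0$, and let $T\to\infty$ under Assumption 3. Then $R^*=O(\gamma\log T)$ if and only if $N=O(\gamma)$ and $D=O(\log T)$.

**Remark 3.** For $N=o(N^*)$, the cost per alarm $\Phi/N$ is asymptotic to
$$\frac1{8\Delta}\Big(\log\frac{T\Delta^2}{N}-\log\frac{N}{K\gamma}\Big).$$
The factor $1/(8\Delta)$ is the stationary constant for a known gap and variance $1/4$ (Garivier, Kaufmann, and Lattimore 2016). The first logarithm corresponds to relearning an arm between alarms. The second is the saving from knowing that few alarms are true.

Restarting forfeits this saving. Call $\pi$ a *restart policy* if, whenever all arms have an alarm in the same slot, it discards its whole state except the clock. CD-UCB is an example.

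**Proposition 2** *(Restarts).* Let $K\le N\le T\Delta^2$. Every restart policy has regret at least $c\frac N\Delta\log\frac{T\Delta^2}{N}$ on some instance that satisfies Assumptions 1 and 2 and has no breakpoint.

Under Assumption 3, this exceeds $R^*$ by a factor of order $\log T$ at $N=N^*$. Table 1 collects the bounds.

| Use of alarms | Result | Regret |
|---|---|---|
| None | Auer, Gajane, and Ortner (2019) | $O(\sqrt{\gamma T\log T})$ |
| Restart | Liu, Lee, and Shroff (2018) | $O(N\log T+\gamma D)$ |
| Restart | Proposition 2 | $\Omega(N\log(T\Delta^2/N))$ |
| Arbitrary | Theorem 3 | $\Theta\big(\min\{\sqrt{\gamma T},\ N\log(1+\sqrt{\gamma T}/N)+\gamma D\}\big)$ |

*Table 1: Regret bounds for fixed $K$ and $\Delta$, with no missed changes.*

## 6 Conclusion

We have determined the regret that can be guaranteed from a change detector of given quality. For fixed $K$ and $\Delta$, the false-alarm term of (1) has the optimal order while the number of alarms is polynomially smaller than $\sqrt{\gamma T}$. Near that number and beyond it, restarting is suboptimal, and a limited credit per alarm attains the optimal order.

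Two questions remain open. For $K\ge3$ and $N$ of order $N^*$, we determine the leading constant only within a factor $\sqrt2$. Also, our policy is tuned with the problem parameters, and we do not know whether the same constant is attainable without them.

## A Lemma List

Three known results are used below.

**Lemma 1** *(Maximal Inequality).* Let $Y_1,Y_2,\ldots\in[0,1]$ be adapted, with conditional means at least $q+g$, where $g>0$. For $y\ge0$,
$$\mathbb P\Big\{\exists n:\ \sum_{k\le n}(Y_k-q)\le-y\Big\}\le e^{-8gy}.$$
The symmetric bound holds for upward crossings when the means are at most $q-g$.

This is Ville's inequality for $\exp(-8g\sum_{k\le n}(Y_k-q))$, which is a supermartingale by Hoeffding's lemma.

**Lemma 2** *(Exp3.S; Auer et al. 2002, Theorem 8.1).* Run Exp3.S for $M$ slots with sharing parameter $1/M$ and exploration rate $\beta\in(0,1]$. Its expected regret against any sequence of arms with at most $s$ constant pieces is at most
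$$\frac{K(s\log(KM)+e)}{\beta}+(e-1)\beta M.$$

We take $\beta=\sqrt{K\log(KM)/M}$. For the $M$ of Section 4, with $M\le T$, the bound is at most $9s\sqrt{KM\log T}$.

**Lemma 3** *(Change of Measure).* Let $P$ and $P'$ be the laws of one policy in two stationary Bernoulli bandits that differ only in arm $i$. Suppose its means satisfy $\mathrm{kl}(\mu(i),\mu'(i))\le\kappa$, where $\mathrm{kl}$ is the Bernoulli relative entropy. Let $u$ be the expected number of plays of $i$ in the first $a$ slots under $P$. For every event $E$ determined by these slots,
$$\kappa u\ge \mathrm{kl}(P(E),P'(E)),\qquad P(E^c)+P'(E)\ge\tfrac12e^{-\kappa u}.$$

See Garivier, Ménard, and Stoltz (2019) for the first inequality, and Lattimore and Szepesvári (2020, Theorem 14.2 and Lemma 15.1) for the second.

We also record a consequence of Assumption 3. It gives $N^*\ge K\gamma T^{1/20}$. Using $\Phi\ge f(N\wedge K\gamma T^{1/40},N^*)$, we obtain
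$$\Phi\ge\frac{\min\{N,\ K\gamma T^{1/40}\}\,\log T}{160\,\Delta}.\tag{3}$$

## B Proof of Theorem 1

Fix an integer $r\ge1$ with $r\Delta\le1/4$, where $r=1$ unless $K=2$. Put
$$\kappa=\frac{8\Delta^2}{1-4r^2\Delta^2}\le1 .$$
Taylor's formula gives $\mathrm{kl}(b-\Delta,b+\Delta)\le\kappa$ whenever $\frac12\le b\le\frac12+(r-1)\Delta$.

We build a random instance from *cycles*, with parameters $p\in(0,1)$, $\ell>1$ and $H=\lceil\ell/\sqrt p\rceil$. A cycle has a *base arm*, whose mean $b$ lies in the range above, and $K-1$ *challengers*. It opens with an alarm on every challenger. Independently of the past, it is of one of two kinds.

- With probability $1-p$ it is *false*. Every challenger has mean $b-\Delta$. The length is $\min(Y,H)$, where $\mathbb P\{Y=a\}=w_a:=\ell^{-1}(1-1/\ell)^{a-1}$ for $a\ge1$.
- With probability $p$ it is *true*. One uniformly chosen challenger has mean $b+\Delta$, and the others have mean $b-\Delta$. The length is $H$.

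**Lemma 4** *(One Cycle).* Suppose $Z:=p\kappa\ell/(K-1)\ge1$. Given any past, the expected regret of any policy in a cycle is at least
$$(1-Cp^{1/4})\,\frac{(K-1)\Delta}{\kappa}\,(2+\log Z).$$

*Proof.* By enlarging $C$ we may assume $p\le1/4$. Let $P_0$ be the law of the interaction in a false cycle of length $H$. Let $P_i$ be the law in a true cycle that raises challenger $i$. In a false cycle of any length at least $a$, the first $a$ slots have the same law as under $P_0$.

Number the slots of the cycle from 1. For a fixed challenger $i$, put
$$\pi_a=P_0\{I_a=i\},\qquad e_a=P_i\{I_a\ne i\},\qquad n_a=\pi_1+\dots+\pi_a .$$
Since $\mathbb P\{Y\ge a\}=\ell w_a$, the expected number of plays of $i$ in a false cycle is $S/\kappa$, where
$$S=\kappa\ell\sum_{a\le H}w_a\pi_a\ \ge\ \sum_{a\le H}w_a\,\kappa n_a .\tag{4}$$
The inequality follows by exchanging the order of summation.

Each play of a challenger in a false cycle costs $\Delta$. Under $P_i$, each play of an arm other than $i$ costs at least $\Delta$. Hence the regret of the cycle is at least $(1-p)\frac\Delta\kappa\sum_iV_i$, where
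$$V_i=S+\frac Z\ell\sum_{a\le H}e_a .$$
It remains to show that $V_i\ge(1-Cp^{1/4})(2+\log Z)$.

This is clear if $S\ge2+\log Z$. Otherwise, since $\kappa\ell\ge Z/p$ and $2+\log Z\le2Z$, we have $\sum_{a\le H}w_a\pi_a\le2p$. Let $A=\{a\le H:\pi_a\le\sqrt p\}$. By Markov's inequality and the choice of $H$,
$$\sum_{a\ge1,\ a\notin A}w_a\le2\sqrt p+e^{-1/\sqrt p}\le3\sqrt p.\tag{5}$$

Let $\mathsf H$ denote binary entropy. For $a\in A$, Lemma 3 gives
$$\kappa n_a\ge\mathrm{kl}(1-\pi_a,e_a)\ge(1-\sqrt p)\log(1/e_a)-\mathsf H(\sqrt p).$$
Put $z_a=Z/(\ell w_a)$, so that $\log z_a\ge\log Z+(a-1)/\ell$. Since $\log(1/y)+zy\ge1+\log z$ for all $y,z>0$,
$$\kappa n_a+z_ae_a\ge(1-\sqrt p)\Big(1+\log Z+\frac{a-1}\ell\Big)-\mathsf H(\sqrt p).$$
Multiplying by $w_a$, summing over $A$ and using (4), we get
$$V_i\ge(1-\sqrt p)\sum_{a\in A}w_a\Big(1+\log Z+\frac{a-1}\ell\Big)-\mathsf H(\sqrt p).$$

The variable $(Y-1)/\ell$ has mean $1-1/\ell\ge1-p$ and second moment at most 2. By (5) and the Cauchy–Schwarz inequality, the sum above is at least
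$$(1-3\sqrt p)(1+\log Z)+1-p-\sqrt6\,p^{1/4}.$$
Finally, $\mathsf H(\sqrt p)\le Cp^{1/4}$, which completes the proof. ∎

**Joining the cycles.** The first cycle has base arm 1 and $b=1/2$. After a false cycle, both are kept. After every $r$-th true cycle, we *reset* to base arm 1 and $b=1/2$. After any other true cycle, which can occur only for $K=2$, the raised arm becomes the base arm and $b$ increases by $\Delta$. This last step changes no mean, because the old base arm is exactly $\Delta$ below the new one. If $r>1$, a reset comes with one additional alarm on arm 1. If $r=1$, arm 1 never changes.

Fix $\theta\in(0,1)$. Let $N'=N$ if $r=1$, and $N'=N-\gamma$ otherwise. Put
$$k=\Big\lceil\frac{r\gamma}{r+1}\Big\rceil,\qquad N_k=\Delta\sqrt{8(K-1)kT},$$
$$n=\Big\lfloor\frac{N'\wedge\theta N_k}{K-1}\Big\rfloor,\qquad p=\frac{\theta k}n,\qquad \ell=\frac{\theta T}n .$$
In both cases considered below, $n\ge k$. Also
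$$Z\ge\Big(\frac{\theta N_k}{(K-1)n}\Big)^2\ge1,$$
which in particular gives $\ell\ge1/p>1$.

Run up to $n$ cycles. Start a new one only if fewer than $k$ true cycles have occurred and at least $H$ slots remain. After the last cycle, freeze the means and raise no more alarms.

Every resulting instance has at most $k+\lfloor(k-1)/r\rfloor\le\gamma$ breakpoints and at most $N$ alarms. Each change has an alarm in the same slot. So Assumptions 1 and 2 hold with $D=m=0$.

Let $Q$ be the probability that all $n$ cycles are run. Whether a cycle is run depends only on the earlier cycles, so Lemma 4 applies to each of them. The worst instance has at least the average regret. Therefore
$$R^*\ge Q\,(1-Cp^{1/4})(1-4r^2\Delta^2)\,\frac n{n+1}\,f(N',\theta N_k).\tag{6}$$
By monotonicity and homogeneity,
$$f(N',\theta N_k)\ge\theta\,\frac{N'}N\,f\Big(N,\sqrt{\tfrac r{r+1}}\,N^*\Big).\tag{7}$$

To bound $Q$, draw the kinds and lengths of all $n$ cycles in advance. Let $B$ be the number of true cycles and $\Lambda$ the total length. All cycles are run if $B<k$ and $\Lambda\le T-H$. We have $H\le2\ell/\sqrt p\le2\sqrt p\,T$, and
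$$\mathbb EB=\theta k,\qquad \operatorname{Var}B\le k,\qquad \mathbb E\Lambda\le\theta T(1+2\sqrt p),\qquad \operatorname{Var}\Lambda\le H\,\mathbb E\Lambda .$$

*Case 1: the non-asymptotic bound.* Take $r=1$ and let $\theta$ be a small universal constant. For $T\ge T_0$, Assumption 3 gives $n\ge\gamma\ge k$, so $p\le\theta$. Markov's inequality gives $Q\ge1/2$. Then (6) and (7) yield $R^*\ge c\,\Phi$.

*Case 2: regular sequences.* Fix $r$ and $\theta$. Then $k\to\infty$, $n/k\to\infty$, $p\to0$ and $N'/N\to1$. Chebyshev's inequality gives $Q\to1$. Apply (6) and (7), and let $\theta\to1$. The choice $r=1$ proves the bound for general $K$. For $K=2$, let $r\to\infty$. ∎

For the spacing in Remark 1, prolong each cycle by $L$ slots and discard the regret in these slots. Lemma 4 is unaffected, and the total length grows by $nL=o(T)$.

## C Proof of Proposition 1

We adapt the hidden-block argument of Garivier and Moulines (2008) and Wei, Hong, and Lu (2016). Let $k$ and $\ell$ be integers with
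$$1\le k\le\lceil\gamma/2\rceil,\qquad 1\le\ell\le\ell_k:=\Big\lfloor\sqrt{(K-1)T/(2k)}\Big\rfloor .$$
Form $n=\lfloor T/\ell\rfloor\ge k$ blocks of length $\ell$, and put $p=k/(2n)$. Then $p\le1/2$ and $p\ell\le(K-1)/2$.

Arm 1 has mean $1/2$, and the other arms have mean $1/4$. In each block, with probability $p$, one uniformly chosen arm other than arm 1 is raised to $3/4$. It receives an alarm in the slot after the block. Once $k$ blocks have been raised, the means are frozen. There are at most $2k-1\le\gamma$ breakpoints and at most $k\le N$ alarms.

Consider a block preceded by fewer than $k$ raised blocks, and condition on the past. Let $f_i$ be the probability that arm $i$ is played in the block when no arm is raised. The probability is the same when $i$ is raised, because the two cases agree until its first play. So the regret in the block is at least
$$\sum_{i\ge2}\Big(\frac{1-p}4f_i+\frac{p\ell}{4(K-1)}(1-f_i)\Big)\ge\frac{p\ell}4 .$$
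By Markov's inequality, each block is of this type with probability at least $1/2$. The total regret is therefore at least $k\ell/16$.

Decreases are reported at once, and increases after $\ell$ slots. If $D\ge1$, take $k=\lceil\gamma/2\rceil$ and $\ell=D\wedge\ell_k$, so that nothing is missed. If $m\ge1$, take $k=m\wedge\lceil\gamma/2\rceil$ and $\ell=\ell_k$, so that at most $m$ changes are missed. The larger of the two bounds proves the claim. ∎

## D Proof of Theorem 2

Throughout, $-2\delta\le q\le1$, $-1\le W_i\le h$ and $0\le G_i\le h+1$.

A *bad run* is a sequence of successive plays of one arm, within one monitoring phase, of either of two types:

- all its means are at least $q+\delta$, and $\sum(X-q)\le-h$;
- all its means are at most $q+3\delta$, and $\sum(X-q-4\delta)\ge h$.

Apply Lemma 1 and a union bound over the first slot of the run. Given any past, a bad run starts later with probability at most $2Te^{-8\delta h}=2T^{-7}$.

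**Step 1: epochs and calibration.** Suppose a calibration lies inside a segment whose best mean is $\mu^*$. Let $\bar X$ be its average reward. By Lemma 2 and the martingale variance bound,
$$\mathbb E|\bar X-\mu^*|\le9\sqrt{K\log T/M}+\frac1{2\sqrt M}\le\frac\delta2 .$$
So $\mu^*-q\in[\delta,3\delta]$ with probability at least $1/2$. The expected gap of the leader is also at most $\delta/2$, so the leader is suboptimal with probability at most $\eta/2$. If $q$ is in this range and the leader is optimal, the epoch can end inside the segment only through a bad run.

Call an epoch *short* if the next one starts in the same segment. Given the past, an epoch is short with probability at most $1/2+\eta/2+2T^{-7}\le2/3$. At most $\gamma+1$ epochs are not short. Hence the number $J$ of epochs satisfies $\mathbb EJ\le\gamma+1+\frac23\mathbb EJ$, that is, $\mathbb EJ\le3(\gamma+1)$.

A *piece* is a nonempty intersection of a segment with a calibration or monitoring phase. The expected number of pieces is at most $C\gamma$. By Lemma 2, the calibrations cost at most $C\gamma\sqrt{KM\log T}\le CK\gamma h$ in total. If the horizon cuts a calibration short, we extend the last segment when applying the lemma.

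**Step 2: one monitoring piece.** Condition on the past at the start of the piece. Let $\mu(i)$ be the means in the piece, $i^*$ its best arm, and $g=\mu(i^*)-q\le2$. Let $\tau$ be its length and $n_i$ the number of plays of arm $i$. Let $d_i$ be the total amount added to $W_i$ by line 1, so that $d_j=0$.

The final value of $W_i$ is at least $-1$ and at most $h+d_i+\sum(X-q)$, where the sum is over the plays of $i$. Optional stopping gives
$$(q-\mu(i))\,\mathbb En_i\le c_i:=h+1+\mathbb Ed_i .\tag{8}$$
For an optimal arm $i$, the bound $G_i\le h+1$ similarly gives $(g-4\delta)\mathbb En_i\le h+1$. Hence
$$g\,\mathbb En_i\le5(h+1)\qquad\text{if $i$ is optimal and }g>5\delta.\tag{9}$$
An active arm stays active until it is played, which happens within $K$ slots. So if arm $i$ is inactive in $\sigma_i$ slots of the piece,
$$\tau\le\sigma_i+K(n_i+1).\tag{10}$$
The leader has $\sigma_j=0$.

*Case 1: $g\le5\delta$.* A suboptimal arm with gap $\Delta_i$ has $q-\mu(i)=\Delta_i-g\ge(1-5\eta)\Delta_i$. By (8), the regret of the piece is at most $\sum_ic_i/(1-5\eta)$.

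In the remaining cases $g>5\delta$, and we write the regret of the piece as
$$g\,\mathbb E\tau+\sum_i(q-\mu(i))\,\mathbb En_i\le g\,\mathbb E\tau+\sum_ic_i .$$

*Case 2: the leader is optimal.* By (9) and (10), $g\,\mathbb E\tau\le CKh$.

*Case 3: the leader is suboptimal and $g<\Delta-\delta$.* Then $q-\mu(j)>\delta$, so (8) gives $\mathbb En_j\le(h+1)/\delta$. By (10), $g\,\mathbb E\tau\le CKh/\eta$.

*Case 4: the leader is suboptimal and $g\ge\Delta-\delta$.* By (9) and (10), $g\,\mathbb E\tau\le g\,\mathbb E\sigma_{i^*}+CKh$.

Over the whole horizon, line 1 adds at most $(K-1)\rho T+(x+1)N$. Let $U$ be the sum of $g\sigma_{i^*}$ over the pieces in Case 4. Summing over all pieces gives
$$R_\pi(T)\le\frac{(K-1)\rho T+(x+1)N}{1-5\eta}+\mathbb EU+\frac{CK\gamma h}\eta.\tag{11}$$

**Step 3: slots in which the best arm is inactive.** Since $U\le2T$, outcomes with a bad run contribute at most 1 to $\mathbb EU$. We bound the contribution of the other outcomes.

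A *reign* of arm $i$ is a maximal interval on which its mean is constant and which contains a slot with $i_t^*=i$. Each segment lies in one reign of its best arm, and we charge its part of $U$ to that reign. The reign charged by the first segment starts at slot 1. So at most $\gamma$ reigns start later, each with a change of its arm.

Fix a reign of arm $i$ that starts at $s$. Only monitoring phases with $i\ne j$ and $g=\mu_s(i)-q\ge\Delta-\delta$ contribute. In such a phase, $W_i$ cannot pass from $h$ to below 0 during the reign without a bad run. This has two consequences. First, phases that start at or after $s$ contribute nothing, so only the phase already in progress at $s$ matters. Second, once $W_i$ reaches $h$, the reign contributes nothing more, so we may ignore the cap. Condition on the past before $s$, which determines $g$.

Suppose the change at $s$ is not missed. At most $D$ slots pass before the next alarm on arm $i$ or the end of the horizon, and they contribute at most $2D$. At that alarm, $W_i\ge x\ge0$. For the arm to be inactive $a$ slots later, the sum of $X-q$ over its plays since the alarm must be below $-(x+\rho a)$. By Lemma 1, these slots contribute in expectation at most
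$$g\sum_{a\ge1}e^{-8g(x+\rho a)}\le\frac{e^{-8gx}}{8\rho}\le\frac{e^{-8(1-\eta)\Delta x}}{8\rho}.$$

If the change is missed, we use only that $W_i\ge-1$ before $s$. The same argument bounds the contribution by
$$g\sum_{a\ge1}\min\{1,e^{-8g(\rho a-1)}\}\le\frac g\rho+\frac1{8\rho}\le\frac3\rho .$$
At most $m\wedge\gamma$ reigns start with a missed change. Summing over the reigns and substituting into (11) proves the theorem. ∎

## E Proof of Theorem 3 and Corollary 1

Let $\bar N=N\wedge N^*$, and choose
$$x=\frac{\log(N^*/\bar N)}{4(1-\eta)\Delta},\qquad \rho=\max\Big\{\frac{\bar N}{8\Delta(K-1)T},\ \sqrt{\frac m{KT}}\Big\}.$$
By Assumption 3, $x\le h$, and $M\le T$ once $T$ exceeds a threshold that depends only on $\eta$. Direct substitution gives
$$(K-1)\rho T\le\frac{\bar N}{8\Delta}+\sqrt{KmT},\qquad \frac\gamma{8\rho}e^{-8(1-\eta)\Delta x}\le\frac{\bar N}{8\Delta},\qquad xN=x\bar N .$$
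Theorem 2 therefore yields
$$R^*\le\frac\Phi{1-6\eta}+2N+2\gamma D+5\sqrt{KmT}+\frac{CK\gamma\log T}{\eta^2\Delta}.\tag{12}$$

*Part (a).* The lower bound follows from Theorem 1 and Proposition 1. For the upper bound, take $\eta=1/10$. By (3), the last term of (12) is at most $C\Phi\le C\sqrt{K\gamma T}$. If $N\le N^*$, then $N\le4\Delta\Phi$, and so
$$R^*\le C(\Phi+\gamma D+\sqrt{KmT}).$$
We may also ignore the detector. Apply Theorem 2 with no alarms, zero delay, every change missed, $x=0$ and $\rho=\sqrt{\gamma/(KT)}$. This gives $R^*\le C\sqrt{K\gamma T}$. It also settles the case $N>N^*$, in which $\Phi\ge\frac12\sqrt{K\gamma T}$.

*Part (b).* Fix $\eta$. The last term of (12) is $o(\Phi)$ by (3). Moreover $N=o(\Phi)$. For $N\le N^*$ this follows from $N\le4\Delta\Phi$, and for $N>N^*$ from $N=o(\sqrt{K\gamma T})$. Letting $\eta\to0$ gives $R^*\le(1+o(1))\Phi$.

The lower bounds follow from Theorem 1. Indeed, $f(N,N^*/\sqrt2)\ge\Phi/\sqrt2$ always, and $f(N,N^*/\sqrt2)=(1-o(1))\Phi$ when $N=o(N^*)$.

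*Corollary 1.* Assumption 3 gives $\gamma\log T=o(\sqrt{\gamma T})$. By part (a), $R^*=O(\gamma\log T)$ if and only if $\Phi+\gamma D=O(\gamma\log T)$. By (3) and the bound $\Phi\le N(1+\log T)/(4\Delta)$, we have $\Phi=O(\gamma\log T)$ if and only if $N=O(\gamma)$. ∎

## F Proof of Proposition 2

Form $n=\lfloor N/K\rfloor$ blocks of length $\ell=\lfloor T/n\rfloor$, and open each with an alarm on every arm. In environment 0, arm 1 has mean $1/2$ and the others have mean $1/2-\Delta$ at all times. Environment $i$, for $i\ge2$, differs only in that arm $i$ has mean $1/2+\Delta$. Let $\kappa=8\Delta^2/(1-4\Delta^2)$.

A restart policy enters each block in the same state in all these environments. Fix a block. Let $u_i$ be the expected number of plays of arm $i$ in environment 0. Let $v_i$ be the expected number of plays of other arms in environment $i$. Summing the second inequality of Lemma 3 over the slots of the block gives
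$$u_i+v_i\ge\frac\ell2e^{-\kappa u_i}.$$
Hence $y_i=\kappa\big(u_i+v_i/(K-1)\big)$ satisfies
$$e^{2y_i}\ge y_ie^{y_i}\ge\frac{\kappa\ell}{2K}\ge\frac{T\Delta^2}N .$$
Sum over the arms and blocks. The regret in environment 0 plus the average regret in the other environments is at least
$$\frac{n(K-1)\Delta}{2\kappa}\log\frac{T\Delta^2}N .$$
Since $n(K-1)\ge N/4$ and $\kappa\le11\Delta^2$, one of these environments has the claimed regret. ∎
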